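# A SHORT CONVERGENCE PROOF FOR CONSTRAINT-REDUCED PRIMAL-DUAL AFFINE SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tits, Absil, and Woessner [*SIAM J. Optim.*, 17 (2006), pp. 119–146] proved global and local quadratic convergence of a dual-feasible affine-scaling algorithm for linear programming whose search direction is built from a subset of the constraints. We give a short, self-contained proof of both results. We keep their rank condition on the constraint subsets and their linear independence condition on the active constraints, and we take the dual objective to be nonzero. The dual solution set need only be nonempty. Under these conditions the dual iterates converge to a solution. If no component of the primal solution exceeds the algorithm's cap on the primal variables, the primal-dual iterates converge q-quadratically, whether or not the dual solution is unique. The proof consists of a sign argument, one estimate on the multipliers, and an identity for the optimality gap.

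**Key words.** linear programming, constraint reduction, primal-dual interior-point methods, affine scaling, quadratic convergence

**AMS subject classifications.** 90C05, 65K05, 90C51

## 1. Introduction

Let $A$ be an $m\times n$ matrix, and consider the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1.1}$$

together with its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty\le c. \tag{1.2}$$

When $A$ is dense and $n\gg m$, an interior-point iteration spends most of its time assembling a normal matrix, to which each constraint of (1.2) contributes one term. Tits, Absil, and Woessner [TAW06] proposed to assemble it from a working set of nearly active constraints. For the resulting reduced primal-dual affine-scaling (rPDAS) algorithm they proved two theorems, both under a rank condition and a linear independence condition (Assumptions 1 and 3 below).

- If the dual solution set is nonempty and bounded, the dual iterates converge to that set [TAW06, Theorem 12].
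- If that set is a singleton and all components of the primal solution are less than the algorithm parameter $x_{\max}$, the primal-dual iterates converge q-quadratically [TAW06, Theorem 17].

The first theorem is reached there through eight lemmas. These show in particular that limit points are stationary and that, should the theorem fail, they would form a connected set with a common multiplier vector. For the second, the reduced direction is compared with the Newton direction for the full optimality system, and a perturbation result on Newton's method is imported from [TZ94]. Both parts use a nonsingularity criterion for the Jacobian of that system.

Subsequent work has extended the analysis to predictor-corrector iterations under weaker nondegeneracy assumptions [WNTO12], to rank-deficient working sets [WTA14], and to convex quadratic programs [JOT12, LT19]. Closest to the present paper is the work of He and Tits [HT12], who showed that the dual iterates of a general class of dual-feasible constraint-reduced methods converge to a single point. To our knowledge, the quadratic-rate results in this line of work all require a unique solution.

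In the present paper, both theorems of [TAW06] are derived from three short lemmas. The first shows that the dual iterates converge. The second bounds the error in the multiplier estimate by a product of two quantities. This one bound gives optimality of the limit, and it also drives the third lemma, on the primal error. The rate is then read off from a formula for the optimality gap. No Jacobian or Newton direction appears, no limit set has to be analyzed, and nothing is imported beyond elementary linear algebra and linear programming duality. The argument also needs less: the dual solution set may be any nonempty set, even for the quadratic rate.

Several ingredients have a history. Inequality (3.7) below, and its use to prove convergence of the iterates, go back to Tseng and Luo's analysis of classical affine scaling [TL92]; see also [MTW93, Sai96]. We prove it in a few lines by sorting the iterations according to signs, a device familiar from the study of scaled projections [Ste89, Tod90]. Two ideas in the proof of Theorem 3 are taken from [TAW06]: the floor on the primal variables prevents short steps, and a negative multiplier makes a slack grow. The latter is already part of Dikin's argument [VL90]. Finally, bounding the direction by the gap, as in Lemma 4, is how quadratic convergence of the duality gap is obtained for a path-following method on degenerate problems in [YGTZ93].

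Section 2 sets the notation. Section 3 recalls the algorithm and proves the two theorems. Section 4 reviews where the hypotheses are used.

## 2. Preliminaries

Write $\mathbf n:=\{1,\dots,n\}$, and let $a_1,\dots,a_n$ be the columns of $A$. Set

$$F:=\{y:A^Ty\le c\},\qquad F^\circ:=\{y:A^Ty<c\},\qquad I(y):=\{i\in\mathbf n:a_i^Ty=c_i\},$$

and let $F^*$ be the solution set of (1.2). A subscript $Q\subseteq\mathbf n$ selects the columns of $A$, or the components of a vector, with indices in $Q$. We write $X:=\operatorname{diag}(x)$ and $S:=\operatorname{diag}(s)$, and $X_Q$, $S_Q$ are formed likewise from $x_Q$, $s_Q$. The vector $v_-$ has components $\min\{v_i,0\}$. Norms are Euclidean.

The notation $u_k=O(v_k)$ means that $|u_k|\le Cv_k$ for all large $k$, with $C$ independent of $k$. Convergence of $z^k$ to $z^*$ is *q-quadratic* if $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.

Fix an integer $M$ with $m\le M\le n$. The admissible working sets at $y$ are those containing the indices of $M$ smallest slacks. That is, $Q\in\mathcal Q_M(y)$ if $Q\subseteq \mathbf n$ has a subset $Q'$ of cardinality $M$ with

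$$c_i-a_i^Ty\le c_j-a_j^Ty\qquad\text{for all } i\in Q',\ j\notin Q'.$$

The following condition ensures that $A_Q$ has rank $m$ for each such $Q$.

**ASSUMPTION 1.** *Any $M$ columns of $A$ span $\mathbb R^m$.*

Throughout, we take $b\neq0$. Nothing is lost by this. If $b=0$, then $F^*=F$, so every feasible iterate is optimal, and $F^*$ cannot be a singleton when $F^\circ\ne\emptyset$.

## 3. The reduced affine-scaling algorithm

### 3.1. Algorithm statement

The iteration below is that of [TAW06], written in terms of the vector denoted there by $\tilde x=x+\Delta x$.

**Iteration rPDAS.**

*Parameters.* $\beta\in(0,1)$, $x_{\max}>0$, $\underline x>0$, and $M$.

*Data.* $y\in F^\circ$, $s:=c-A^Ty$, $x$ with $0<x_i\le x_{\max}$ for all $i$, and $Q\in\mathcal Q_M(y)$.

*Step 1.* Obtain $\Delta y$, $\Delta s$, and $\tilde x$ from

$$A_QS_Q^{-1}X_QA_Q^T\,\Delta y=b,\qquad \Delta s:=-A^T\Delta y,\qquad \tilde x:=-S^{-1}X\Delta s. \tag{3.1}$$

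*Step 2.* (i) With $\bar t:=\min\{-s_i/\Delta s_i:\Delta s_i<0\}$, where $\min\emptyset:=\infty$, let

$$\hat t:=\min\{\max\{\beta\bar t,\ \bar t-\|\Delta y\|\},\ 1\},\qquad y^+:=y+\hat t\Delta y,\qquad s^+:=s+\hat t\Delta s. \tag{3.2}$$

(ii) With $\phi:=\|\Delta y\|^2+\|\tilde x_-\|^2$, let

$$x_i^+:=\min\{\max\{\min\{\phi,\underline x\},\ \tilde x_i\},\ x_{\max}\},\qquad i\in\mathbf n. \tag{3.3}$$

(iii) Choose $Q^+\in\mathcal Q_M(y^+)$.[^1]

[^1]: Step 2(iii) of [TAW06] is printed with $\mathcal Q_M(y)$, while the analysis there uses $\mathcal Q_M(y^+)$. The proofs below are valid for either reading.

Under Assumption 1 the matrix in (3.1) is positive definite, so $\Delta y$ exists and is nonzero. Hence $0<\hat t<\bar t$ and $\phi>0$. This gives $s^+=c-A^Ty^+>0$ and $0<x_i^+\le x_{\max}$, so the iteration can be repeated. From now on, a superscript $k$ marks the quantities of the $k$th iteration of an arbitrary run.

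We record some immediate consequences of the formulas. With $\rho_i:=a_i^T\Delta y/s_i$,

$$\rho_i=\tilde x_i/x_i,\qquad s_i^+=s_i(1-\hat t\rho_i),\qquad 1/\bar t=\max\{0,\rho_1,\dots,\rho_n\}. \tag{3.4}$$

The first equation in (3.1) reads

$$A_Q\tilde x_Q=b, \tag{3.5}$$

and (3.3) implies

$$x_i^+\ge\min\{\phi,\underline x,x_{\max}\},\qquad \min\{\tilde x_i,x_{\max}\}\le x_i^+\le\max\{\phi,\tilde x_i\}. \tag{3.6}$$

### 3.2. Convergence analysis

#### 3.2.1. Global convergence

We first show that $\{y^k\}$ has a limit, and then that the limit is optimal.

**ASSUMPTION 2.** *Problem (1.2) has a solution.*

**LEMMA 1.** *Under Assumptions 1 and 2, there is $\gamma>0$ such that*

$$\|\Delta y^k\|\le\gamma\, b^T\Delta y^k\qquad\text{for all }k. \tag{3.7}$$

*The sequence $\{y^k\}$ converges to a point $y^*\in F$, the numbers $g_k:=b^T(y^*-y^k)$ decrease strictly to zero, and*

$$\|y^k-y^*\|\le\gamma g_k\le\gamma\|b\|\,\|y^k-y^*\|. \tag{3.8}$$

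*Proof.* Put two iterations in the same class if they have the same working set and their vectors $\tilde x$ have the same pattern of positive, zero, and negative components. There are finitely many classes, so it suffices to prove (3.7) within one class. Fix a member $j$ of the class, let $Q:=Q^j$, and let $\epsilon$ be the smallest nonzero value of $|\tilde x_i^j|$. For any $k$ in the class, $a_i^T\Delta y^k$ has the sign of $\tilde x_i^k$, hence that of $\tilde x_i^j$. Equation (3.5) *at iteration $j$* therefore gives

$$b^T\Delta y^k=\sum_{i\in Q}\tilde x_i^j\,a_i^T\Delta y^k\ \ge\ \epsilon\sum_{i\in Q}|a_i^T\Delta y^k|\ \ge\ \epsilon\,\|A_Q^T\Delta y^k\|.$$

Since $A_Q^T$ is injective, (3.7) follows.

Multiplying (3.7) by $\hat t^k$ yields

$$0<\|y^{k+1}-y^k\|\le\gamma\,(b^Ty^{k+1}-b^Ty^k).$$

The right-hand sides telescope, and $b^Ty^k$ is bounded above by Assumption 2. Thus $\{y^k\}$ converges, and summing from $k$ onward gives the remaining claims. $\square$

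**ASSUMPTION 3.** *At each $y\in F$, the columns $a_i$, $i\in I(y)$, are linearly independent.*

Let $I:=I(y^*)$ and $s^*:=c-A^Ty^*$. By Assumption 3, $A_I$ has a left inverse $L$. Define $x^*$ by

$$x_I^*:=Lb,\qquad x_i^*:=0\quad\text{for } i\notin I$$

(so $x^*=0$ if $I$ is empty). At this stage we know neither that $Ax^*=b$ nor that $x^*\ge0$. The next estimate is the basis for all that follows.

**LEMMA 2.** *Under Assumptions 1, 2, and 3,*

$$\|\tilde x^k-x^*\|=O\big(\|x^k-x^*\|\,\|\Delta y^k\|\big)=O\big(\|\Delta y^k\|\big). \tag{3.9}$$

*If $\Delta y^k\to0$ along a subsequence, then $\tilde x^k\to x^*$ along that subsequence, and $Ax^*=b$.*

*Proof.* For $i\notin I$ we have $x_i^*=0$ and $s_i^k\to s_i^*>0$. Hence

$$\tilde x_i^k-x_i^*=\tilde x_i^k=(x_i^k-x_i^*)\,\frac{a_i^T\Delta y^k}{s_i^k}$$

obeys the first bound in (3.9). For large $k$, the slacks indexed by $I$ are strictly smaller than all the others. Since $|I|\le m\le M$, it follows that $I\subseteq Q^k$. Applying $L$ to (3.5) then gives

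$$\tilde x_I^k-x_I^*=-L\sum_{i\in Q^k\setminus I}\tilde x_i^k\,a_i,$$

so the components in $I$ obey the same bound. The second bound in (3.9) holds because $\{x^k\}$ is bounded. The last claim follows from (3.9) and the identity $b-Ax^*=A_{Q^k}(\tilde x^k-x^*)_{Q^k}$, valid for large $k$. $\square$

**THEOREM 3.** *Under Assumptions 1, 2, and 3, the sequence $\{y^k\}$ converges to a solution $y^*$ of (1.2), and $x^*$ solves (1.1).*

*Proof.* By construction $(x^*)^Ts^*=0$. By weak duality, it is therefore enough to show that $Ax^*=b$ and $x^*\ge0$. Suppose that this fails.

Then $\{\phi^k\}$ is bounded away from zero. Indeed, if it tended to zero along a subsequence, so would $\Delta y^k$ and $\tilde x^k_-$, and Lemma 2 would give $Ax^*=b$ and $x^*\ge0$. By (3.6), all components of $x^k$ are then bounded away from zero. Hence $\rho_i^k=\tilde x_i^k/x_i^k=O(1+\|\Delta y^k\|)$ for all $i$, by (3.9). From (3.2) and (3.4),

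$$1/\hat t^k\le\max\{1,\ 1/(\beta\bar t^k)\}=O(1+\|\Delta y^k\|),$$

and therefore

$$\frac{\|\Delta y^k\|}{1+\|\Delta y^k\|}=O\big(\hat t^k\|\Delta y^k\|\big)=O\big(\|y^{k+1}-y^k\|\big)\to0.$$

Thus $\Delta y^k\to0$, and Lemma 2 gives $Ax^*=b$ and $\tilde x^k\to x^*$. Our supposition now forces $x_i^*<0$ for some $i$, necessarily in $I$. For large $k$ we then have $\rho_i^k<0$, so by (3.4) the positive slack $s_i^k$ increases. This contradicts $s_i^k\to s_i^*=0$. $\square$

Every solution of (1.1) is complementary to $s^*$, hence vanishes outside $I$, hence equals $x^*$. So $x^*$ is the unique primal solution, and it is the multiplier vector associated with $y^*$.

#### 3.2.2. Local rate of convergence

Let $B:=\{i:x_i^*>0\}$. This set is contained in $I$, and it is nonempty because $Ax^*=b\ne0$. Substituting $Ax^*$ for $b$ gives

$$g_k=\sum_{i\in B}x_i^*s_i^k,\qquad b^T\Delta y^k=\sum_{i\in B}x_i^*s_i^k\,\rho_i^k. \tag{3.10}$$

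Thus $b^T\Delta y^k/g_k$ is a weighted average of the $\rho_i^k$, $i\in B$. We measure the error by

$$e_k:=\|x^k-x^*\|+g_k.$$

By (3.8), $e_k$ is within constant factors of $\|(x^k,y^k)-(x^*,y^*)\|$.

**LEMMA 4.** *Under Assumptions 1, 2, and 3, $\|\Delta y^k\|=O(g_k)$. If moreover $x_i^*\le x_{\max}$ for all $i$, then $\|x^{k+1}-x^*\|=O(e_kg_k)$ and $e_k\to0$.*

*Proof.* Let $i\in B$. By (3.9), there is $\delta>0$ such that, for each large $k$, either $\|\Delta y^k\|\ge\delta$ or $\tilde x_i^k\ge x_i^*/2$. In both cases (3.6) bounds $x_i^{k+1}$ below by a positive constant. Hence $\rho_i^k=O(1+\|\Delta y^k\|)$ for $i\in B$, again by (3.9). Now (3.7) and (3.10) give

$$\|\Delta y^k\|\le\gamma\,b^T\Delta y^k=O\big(g_k(1+\|\Delta y^k\|)\big).$$

Since $g_k\to0$, the first claim follows.

Because $x^*\ge0$, we have $\|\tilde x^k_-\|\le\|\tilde x^k-x^*\|=O(\|\Delta y^k\|)$, so $\phi^k=O(g_k^2)$. If $0\le x_i^*\le x_{\max}$, then (3.6) and (3.9) give

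$$|x_i^{k+1}-x_i^*|\le\max\{\phi^k,\ |\tilde x_i^k-x_i^*|\}=O\big(g_k^2+\|x^k-x^*\|\,g_k\big)=O(e_kg_k).$$

Finally, $\{e_k\}$ is bounded and $g_k\to0$, so $x^k\to x^*$ and $e_k\to0$. $\square$

It remains to prove the same bound for $g_{k+1}$.

**THEOREM 5.** *Under Assumptions 1, 2, and 3, if $x_i^*\le x_{\max}$ for all $i$, then $(x^k,y^k)\to(x^*,y^*)$ q-quadratically.*

*Proof.* For $i\in B$, Lemma 4 gives $x_i^k\to x_i^*>0$ and $\Delta y^k\to0$. Hence, by (3.9),

$$\rho_i^k=1+\frac{\tilde x_i^k-x_i^k}{x_i^k}=1+O(e_k),\qquad i\in B. \tag{3.11}$$

By (3.10), it follows that $b^T\Delta y^k/g_k\to1$, so $g_k=O(\|\Delta y^k\|)$.

For $i\notin B$, we have $x_i^*=0$. Using (3.9), Lemma 4, and $g_{k+1}\le g_k$, we get

$$|\tilde x_i^{k+1}|=O\big(\|x^{k+1}-x^*\|\,\|\Delta y^{k+1}\|\big)=O(e_kg_k^2)=O\big(e_k\|\Delta y^k\|^2\big).$$

On the other hand, (3.6) gives $x_i^{k+1}\ge\|\Delta y^k\|^2$ for large $k$. Therefore

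$$\rho_i^{k+1}=O(e_k)\to0,\qquad i\notin B. \tag{3.12}$$

By (3.11) and (3.12), for large $k$ the maximum in (3.4) is attained at an index in $B$, and $\bar t^k=1+O(e_k)$. Since $\min\{\bar t^k-\|\Delta y^k\|,1\}\le\hat t^k\le1$ and $\|\Delta y^k\|=O(e_k)$, also $\hat t^k=1+O(e_k)$. Then (3.10), (3.4), and (3.11) yield

$$g_{k+1}=\sum_{i\in B}x_i^*s_i^k\,(1-\hat t^k\rho_i^k)=O(e_kg_k).$$

Together with Lemma 4, this gives $e_{k+1}=O(e_kg_k)=O(e_k^2)$. $\square$

*Remark 1.* Strict complementarity was not used, and under the hypotheses of Theorem 5 it follows from the proof. Indeed, $\sum_k e_k<\infty$. For $i\notin B$, (3.12) then shows that the positive factors $1-\hat t^k\rho_i^k$ have a positive infinite product, so $s_i^*>0$ by (3.4).

## 4. Discussion

Theorem 3 contains Theorem 12 of [TAW06], without the requirement that $F^*$ be bounded. Theorem 5 contains Theorem 17 of that paper, without the requirement that $F^*$ be a singleton and with $x_i^*\le x_{\max}$ in place of $x_i^*<x_{\max}$. The dual variables are controlled by the gap, through (3.7) and (3.8). Thus the Jacobian of the optimality system need not be invertible at the limit, which is why uniqueness can be dropped. In addition, Lemmas 2 and 4 show that $\tilde x^k\to x^*$ for every value of $x_{\max}$.

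Each hypothesis has a limited role. Assumption 1 serves only to make every $A_{Q^k}$ have rank $m$. Assumption 2 serves only to bound the objective values from above. Assumption 3 is invoked only at $y^*$. Apart from the rank of $A_{Q^k}$, the rule for choosing working sets enters only through the inclusion $I(y^*)\subseteq Q^k$ for large $k$. The proofs therefore apply to any rule with these two properties, in agreement with the closing observation of [TAW06].

The constants in the proofs may depend on the run, so no complexity bound is implied. We have not removed the linear independence condition at $y^*$, nor treated the predictor-corrector and regularized variants of [WNTO12, WTA14, LT19].
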